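# The Price of DRAUC: A Sharp Trade-off between Clean and Wasserstein-Robust AUC for Unrestricted Scorers

Claude

*Autonomous unpublished manuscript*

## Abstract

Training for Distributionally Robust AUC (DRAUC) can lower the AUC on clean data. We determine how much of this loss is unavoidable in the worst case, when the class distributions are given and any measurable scorer may be used. Call $1-\mathrm{AUC}$ the risk, with ties counted as errors, and write $R_0$ for the clean risk. Suppose that some scorer has worst-case risk at most $\rho$ over a quadratic Wasserstein ambiguity set with a shared or class-wise budget. For every scorer $h$ and every $r\in[\rho,1]$, we construct a scorer $f$ with worst-case risk at most $r$ and

$$\sqrt{R_0(f)}\le \sqrt{R_0(h)}+C\,\frac{\rho}{\sqrt r}.$$

The constant $C$ does not depend on the data, the dimension or the radii. No such bound holds for classification error. We also find the best constant: if $r=\rho^{1-\theta}$, where $0<\theta<1$ and $1/\theta$ is not an integer, it tends to $\cos\frac{\pi}{\lceil 1/\theta\rceil+1}$ as $\rho\to0$. The matching examples are finitely supported on the real line. For general products of convex ambiguity sets containing the clean distributions, an extra factor of order $\sqrt{\log(9/r)}$ suffices, and it is necessary when $\rho\log_2^2(1/r)\le r\le 1/16$.

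## 1 Introduction

The Area Under the ROC Curve (AUC) is the probability that a positive example is scored above a negative one [2]. It is a standard objective for imbalanced data [3]. To protect it against distribution shift, Dai et al. [1] introduced DRAUC, the worst AUC over a Wasserstein neighborhood of the data. Their distribution-free version (Df) gives the attacker one shared budget. Their distribution-aware version (Da) gives it one budget per class.

In their experiments, DRAUC training improves the AUC on corrupted data and sometimes lowers it on clean data. They attribute this to the trade-off known from adversarial classification [9], and do not quantify it. This leads to the following question:

> ***How much clean AUC must be given up to guarantee a prescribed DRAUC?***

Suppose that a scorer $g$ has robust risk $\rho$, and that we accept a larger robust risk $r$. Using $g$ itself gives clean risk at most $\rho$. For classification error, this trivial bound is optimal up to a constant for every $r<1$ (Example 1). For AUC we show that, on separable data, it improves to order $\rho^2/r$ and no further.

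There are three difficulties. **1)** AUC compares pairs, so repairing the scores in one region changes their order relative to all other regions. **2)** A Wasserstein attacker may choose which part of the ROC curve to damage, and guarding against all choices at once loses a logarithm. **3)** The best constant depends on interactions between very different scales of the ROC curve.

For **1)**, we write the square root of the risk as an $L^2$ norm. This lets us clip any accurate scorer to a robust band at an additive cost. For **2)**, we use the fact that both classes move in the same metric, and replace the ranks of $g$ by Lipschitz envelopes. For **3)**, we vary the width of the band according to the leading eigenvector of a path graph. The same eigenvector gives the matching examples.

Our contributions are as follows.

- **Methodologically:** We combine an accurate scorer and a robust scorer by monotone recalibration and clipping (Proposition 1).
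- **Theoretically:** We prove the bound in the abstract for both Df and Da, with arbitrary positive radii (Theorem 2). We also prove a version with an extra logarithm for general ambiguity sets (Theorem 1).
- **By examples:** We match the leading constant in the ranges of Corollary 1. We show that the square-root form and the general logarithm are necessary (Proposition 2 and Theorem 4). We also show that shrinking the training radius can miss the trade-off altogether (Proposition 3).

All results concern the 0–1 ranking risk and unrestricted scorers, for a given population or empirical distribution. We make no claim about sample complexity or running time.

## 2 Related Works

### 2.1 AUC Optimization

See [3] for a survey. Robust variants include a transport model on pairs [4], adversarial AUC training [5], and DRAUC [1]. These works design tractable training objectives. We know of no earlier bound, valid for all data distributions, that improves on the trivial trade-off between clean and robust AUC.

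### 2.2 Distributionally Robust Optimization and Its Trade-offs

Wasserstein duality handles risks that are linear in the distribution [6]. Products of distributions, as in AUC, lead to nonconvex problems [7].

For classification, robustness and accuracy can conflict [8, 9], although they need not when the classes are well separated [12]. Exact trade-offs are known in Gaussian and linear models [10, 11]. Morris et al. [13] bound the Hausdorff distance between adversarial and Bayes classifiers. Bai et al. [14] mix the outputs of an accurate and a robust classifier.

Several of our tools are classical. Clipping a statistic to gain robustness appears in the work of Huber [15] and of Efron and Morris [16]. The triangle inequality behind Proposition 1 is the planar dual Brunn–Minkowski inequality [17]. The Lipschitz envelope is McShane's [19]. The constants $\cos\frac{\pi}{k+1}$ also appear in the Boas–Kac inequality for positive definite functions [18].

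## 3 Preliminaries

Let $P_+$ and $P_-$ be the clean class distributions on $\mathbb R^d$. A *scorer* is a Borel function $f:\mathbb R^d\to\mathbb R$. Composing it with a sigmoid gives values in $[0,1]$ and changes no risk below. Throughout, $X$ is a positive example, $Y$ is an independent negative example, and $(x)_+=\max\{x,0\}$.

### 3.1 AUC Risk

For class distributions $Q=(Q_+,Q_-)$, define

$$R(f;Q)=(Q_+\otimes Q_-)\{f(X)\le f(Y)\},\qquad R_0(f)=R(f;P_+,P_-).$$

Ties count as errors, as in Proposition 2 of [1]. We call the data *separable* if $R_0(h)=0$ for some $h$.

The *ranks* of a scorer $g$ are

$$u(x)=P_+(g\le g(x)),\qquad v(x)=P_-(g\ge g(x)).$$

They are $p$-values, so for all $s,t\ge0$,

$$P_+(u\le s)\le s,\qquad P_-(v\le t)\le t. \tag{1}$$

Moreover, $\mathbb E_{Q_+}v=R(g;Q_+,P_-)$ and $\mathbb E_{Q_-}u=R(g;P_+,Q_-)$.

### 3.2 Distributionally Robust AUC

An *ambiguity set* $\mathcal Q$ is a nonempty set of pairs $(Q_+,Q_-)$ in which either class may be left unattacked. That is, $(Q_+,Q_-)\in\mathcal Q$ implies $(Q_+,P_-),(P_+,Q_-)\in\mathcal Q$. The *robust risk* is

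$$R_{\mathcal Q}(f)=\sup_{Q\in\mathcal Q}R(f;Q).$$

Let $W_\pm$ be the optimal transport cost between $Q_\pm$ and $P_\pm$ for the cost $\|x-x'\|_2^2$. Let $p\in(0,1)$ be the fraction of positives. With labels held fixed, the two sets of [1] are

$$\textbf{(Df)}\quad pW_++(1-p)W_-\le\epsilon,\qquad\qquad \textbf{(Da)}\quad W_+\le\epsilon_+,\ \ W_-\le\epsilon_-.$$

We call either one, with positive radii, a *Wasserstein set*.

For Df, put $\epsilon_+=\epsilon/p$ and $\epsilon_-=\epsilon/(1-p)$. Let $|Q|$ be the norm of the vector $(\sqrt{W_+/\epsilon_+},\sqrt{W_-/\epsilon_-})$, using the Euclidean norm for Df and the maximum norm for Da. In both cases, $\mathcal Q=\{Q:|Q|\le1\}$.

If $|Q|\le\ell$ with $\ell\ge1$, then the mixtures $\ell^{-2}Q_\pm+(1-\ell^{-2})P_\pm$ form a pair in $\mathcal Q$. Hence

$$R(g;Q)\le\ell^4R_{\mathcal Q}(g),\qquad R(g;Q_+,P_-),\ R(g;P_+,Q_-)\le\ell^2R_{\mathcal Q}(g). \tag{2}$$

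## 4 Method

Proofs are given in Appendix A.

### 4.1 Warm Up: Clipping to a Band

We use the robust scorer to prescribe an interval of scores for each example. The accurate scorer then chooses a score in that interval.

**Definition 1 (Band).** A *band* is a pair of scorers $\alpha\le\beta$. Its *inner risk* and *outer risk* are

$$\mathsf I=(P_+\otimes P_-)\{\beta(X)\le\alpha(Y)\},\qquad \mathsf O=\sup_{Q\in\mathcal Q}(Q_+\otimes Q_-)\{\alpha(X)\le\beta(Y)\}.$$

The inner risk counts clean pairs that the band forces into the wrong order. The outer risk counts attacked pairs that it allows to be in the wrong order.

**Proposition 1 (Clipping).** *For every band, every scorer $h$ and every $\delta>0$, there are strictly increasing maps $\varphi,\psi:\mathbb R\to\mathbb R$ such that*

$$f=\min\{\max\{\varphi\circ h,\ \psi\circ\alpha\},\ \psi\circ\beta\}$$

*satisfies $R_{\mathcal Q}(f)\le\mathsf O$ and $\sqrt{R_0(f)}\le\sqrt{R_0(h)}+\sqrt{\mathsf I}+\delta$.*

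It remains to build a good band from $g$. A first construction uses the pointwise worst ROC curve.

**Theorem 1 (General Ambiguity Sets).** *Let $\mathcal Q$ be any ambiguity set, let $0<\rho\le r\le1$, and suppose that $R_{\mathcal Q}(g)\le\rho$. For every scorer $h$, some scorer $f$ satisfies*

$$R_{\mathcal Q}(f)\le r,\qquad \sqrt{R_0(f)}\le\sqrt{R_0(h)}+2\rho\sqrt{\frac{\ln(9/r)}{r}}.$$

### 4.2 The Trade-off for DRAUC-Df and DRAUC-Da

For Wasserstein sets the logarithm disappears. Put $c_k=\cos\frac{\pi}{k+1}$ for integers $k\ge2$, and $c_\infty=1$. We use the convention $1/\infty=0$.

**Theorem 2 (Wasserstein Sets).** *Let $\mathcal Q$ be a Wasserstein set, let $0<\rho\le r\le1$, and suppose that $R_{\mathcal Q}(g)\le\rho$. For every scorer $h$, some scorer $f$ satisfies*

$$R_{\mathcal Q}(f)\le r,\qquad \sqrt{R_0(f)}\le\sqrt{R_0(h)}+C\,\frac{\rho}{\sqrt r}. \tag{3}$$

*The constant can be chosen in either of the following ways.*

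1. *$C$ is an absolute constant.*
2. *For each $k\in\{2,3,\dots\}\cup\{\infty\}$ and $\zeta>0$, there is $M=M(k,\zeta)$ such that $C=c_k+\zeta$ is valid whenever $r\ge M\rho^{1-1/k}$.*

**Remark 1.** Accepting $K$ times the robust risk of $g$ therefore gives

$$R_0(f)-R_0(h)\le C^2\rho/K+2C\sqrt{R_0(h)\,\rho/K}.$$

**Remark 2 (Intuition for the constant).** The relevant false positive rates lie between about $\rho$ and $1$. Divide this range into $k$ strata, each spanning a factor of about $r/\rho$, and let stratum $j$ contribute $\rho_j$ to the risk. Widening the band by a factor $K_j$ between strata $j$ and $j+1$ costs outer risk $K_j\rho_j$ and leaves inner risk $\rho_{j+1}/K_j$. The best value of $\sqrt{\mathsf I\,\mathsf O}$ is then $\sum_j\sqrt{\rho_j\rho_{j+1}}$. Its maximum subject to $\sum_j\rho_j=\rho$ is $c_k\rho$.

## 5 Lower Bounds

### 5.1 Settings

Like the example in Proposition 2 of [1], our Wasserstein examples consist of collapsed clusters on the real line.

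A *site* $i$ has positive mass $p_i$ at $x_i^+=i\Delta$ and negative mass $q_i$ at $x_i^-=i\Delta+d_i$. Here $0\le d_i\le d_0$, where $d_0^2=\min\{\epsilon_+,\epsilon_-\}/2$. Unless stated otherwise, $d_i=d_0$.

The *swap attack* exchanges the positions of the two masses at every site. It belongs to $\mathcal Q$ for both Df and Da.

Let $g(x)$ be the index $i$ for which $i\Delta$ is nearest to $x$. For large $\Delta$, Markov's inequality shows that an attack changes this index on mass at most $\epsilon_\pm/(\Delta/2-d_0)^2$ of each class. Therefore

$$\sum_{i\le j}p_iq_j<\rho\quad\Longrightarrow\quad R_{\mathcal Q}(g)\le\rho\ \text{ for all large }\Delta. \tag{4}$$

### 5.2 Results and Analysis

#### 5.2.1 The Optimal Constant

**Theorem 3 (Matching Lower Bound).** *For each integer $k\ge2$ and $\zeta\in(0,1/2]$, there is $M$ with the following property. Let $\rho>0$ and*

$$M\rho\le r\le\rho^{1-1/(k-1)}/M,$$

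*and fix Df or Da with any positive radii. There are finitely supported separable data on $\mathbb R$ for which some scorer has robust risk at most $\rho$, while every $f$ with $R_{\mathcal Q}(f)\le r$ satisfies*

$$\sqrt{R_0(f)}\ge(1-\zeta)\,c_k\,\frac{\rho}{\sqrt r}.$$

Let $C^\star(\rho,r)$ be the infimum of the constants for which (3) can be achieved for all dimensions, data, Wasserstein sets and scorers $g,h$ as in Theorem 2. Theorems 2 and 3 give the following.

**Corollary 1.** *If $0<\theta<1$ and $1/\theta$ is not an integer, then*

$$\lim_{\rho\to0}C^\star(\rho,\rho^{1-\theta})=\cos\frac{\pi}{\lceil1/\theta\rceil+1}.$$

*If $r/\rho\to\infty$ and $\ln(r/\rho)=o(\ln(1/\rho))$, then $C^\star(\rho,r)\to1$.*

For the first claim, take $k=\lceil1/\theta\rceil$ in both theorems. For the second, take $k=\infty$ in Theorem 2 and arbitrarily large $k$ in Theorem 3.

| Allowed robust risk | Limit of $C^\star$ |
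|---|---|
| $\rho^{1/2}\ll r\ll1$ | $1/2$ |
| $\rho^{2/3}\ll r\ll\rho^{1/2}$ | $1/\sqrt2$ |
| $\rho^{3/4}\ll r\ll\rho^{2/3}$ | $(1+\sqrt5)/4$ |
| $\rho\ll r=\rho^{1-o(1)}$ | $1$ |

#### 5.2.2 The Effect of Label Noise

Squaring (3) produces a cross term between $R_0(h)$ and $\rho^2/r$. This term is necessary.

**Proposition 2.** *Let $0<\rho\le r\le1/9$ and $0\le e\le\rho/4$, and fix Df or Da with any positive radii. There are finitely supported data on $\mathbb R$ with $\min_hR_0(h)=e$ for which some scorer has robust risk at most $\rho$, while every $f$ with $R_{\mathcal Q}(f)\le r$ satisfies*

$$\sqrt{R_0(f)}\ge\sqrt e+\frac{\rho}{16\sqrt r}.$$

#### 5.2.3 The Effect of the Ambiguity Set and of the Metric

Convexity of the ambiguity set is not enough for Theorem 2.

**Theorem 4 (The Logarithm Is Necessary in General).** *Let $\rho>0$, $0<r\le1/16$ and $\rho\log_2^2(1/r)\le r$. There are finitely supported separable data and an ambiguity set that is a product of two polytopes, for which some scorer has robust risk at most $\rho$, while every $f$ with $R_{\mathcal Q}(f)\le r$ satisfies*

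$$\sqrt{R_0(f)}\ge\frac{\rho}{38}\sqrt{\frac{\log_2(1/r)}{r}}.$$

Theorem 2 also fails if AUC is replaced by accuracy.

**Example 1 (Classification).** Take balanced classes and two sites with masses $(p_i,q_i)=(\rho/2,1-\rho/2)$ and $(1-\rho/2,\rho/2)$. A classifier with zero clean error exists. For large $\Delta$, predicting the majority label of the nearest site has robust error at most $\rho$.

A classifier with clean error below $\rho/4$ must label all four points correctly, so the swap attack gives it error $1$. Hence every classifier with robust error below $1$ has clean error at least $\rho/4$.

#### 5.2.4 The Effect of the Training Radius

One may try to recover clean AUC by training with a smaller radius. Write $R_\epsilon$ for the Da risk with both radii equal to $\epsilon$.

**Proposition 3.** *Let $0<\rho\le1/100$ and $\epsilon>0$. There are finitely supported separable data on $\mathbb R$, and a scorer $g$ with $R_\epsilon(g)\le\rho$, with the following property. For every $\epsilon'\in[0,\epsilon]$, every $f$ with $R_{\epsilon'}(f)\le\inf R_{\epsilon'}+\rho^2/1600$ satisfies*

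$$R_0(f)\ge\rho/25\qquad\text{or}\qquad R_\epsilon(f)\ge1/2.$$

On the same data, Theorem 2 gives a scorer with robust risk at most $\sqrt\rho$ and clean risk $O(\rho^{3/2})$.

## 6 Conclusion and Future Works

For unrestricted scorers, the worst-case price of Wasserstein robustness is an additive term of order $\rho/\sqrt r$ in the square root of the clean risk. As $\rho\to0$, its best constant passes through the values $\cos\frac{\pi}{k+1}$.

We have not determined the constant at the transitions $r\asymp\rho^{1-1/k}$, or when $r/\rho$ stays bounded. Our construction uses the class distributions and exact Lipschitz envelopes. Whether an efficient instance-wise training objective attains the same trade-off from samples remains open.

## A Proofs

### A.1 Proof of Proposition 1

For finite measures $\mu,\nu$ on $\mathbb R$, write

$$F(y)=\mu(-\infty,y],\qquad G(y)=\nu[y,\infty),\qquad \langle\mu,\nu\rangle=(\mu\otimes\nu)\{(x,y):x\le y\}.$$

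Define the *error region*

$$D(\mu,\nu)=\bigcup_{y\in\mathbb R}\,(0,F(y))\times(0,G(y)).$$

It is a *down-set*: it is closed under decreasing either coordinate within $(0,\infty)^2$.

Its area is $\langle\mu,\nu\rangle$. To see this, represent $\mu$ and $\nu$ by the quantile maps $s\mapsto\inf\{y:F(y)\ge s\}$ and $t\mapsto\sup\{y:G(y)\ge t\}$. The first value is at most the second exactly when $s\le F(y)$ and $t\le G(y)$ for some $y$. This set of pairs $(s,t)$ contains $D(\mu,\nu)$, and it is contained in $\lambda D(\mu,\nu)$ for every $\lambda>1$.

Say that a measurable function $w\ge0$ *dominates* $(\mu,\nu)$ if $F(\tau)\le e^\tau w(\tau)$ and $G(\tau)\le e^{-\tau}w(\tau)$ for all $\tau\in\mathbb R$.

**Lemma 1 (Polar Formula).**

1. *If $w$ dominates $(\mu,\nu)$, then $\sqrt{\langle\mu,\nu\rangle}\le\|w\|_{L^2}$.*
2. *For every $\delta>0$, there are a strictly increasing $\varphi$ and a function $w$ dominating $(\varphi_\#\mu,\varphi_\#\nu)$ such that $\|w\|_{L^2}\le\sqrt{\langle\mu,\nu\rangle}+\delta$.*

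*Proof.* Use the coordinates $(s,t)=(\omega e^\tau,\omega e^{-\tau})$. Then $ds\,dt=2\omega\,d\omega\,d\tau$, so the region $\{\omega<w(\tau)\}$ has area $\|w\|_{L^2}^2$.

For part 1, let $s<F(y)$ and $t<G(y)$. If $y\le\tau$, then $\omega e^\tau<F(\tau)\le e^\tau w(\tau)$. Otherwise $\omega e^{-\tau}<G(\tau)\le e^{-\tau}w(\tau)$. Thus $D(\mu,\nu)\subseteq\{\omega<w(\tau)\}$.

For part 2, first add a small multiple of a Gaussian law to both measures. This increases $\sqrt{\langle\mu,\nu\rangle}$ by at most $\delta$, and it suffices to dominate the enlarged pair. Now $F$ and $G$ are positive and strictly monotone. Set

$$\varphi=\tfrac12\ln(F/G),\qquad w(\tau)=\sup_y\min\{e^{-\tau}F(y),\,e^\tau G(y)\}.$$

Then $\{\omega<w(\tau)\}$ is exactly the error region of the enlarged pair.

If $\varphi(y)\le\tau$, the minimum is its first term, so $F(y)\le e^\tau w(\tau)$. Taking the supremum over such $y$ gives $\mu\{\varphi\le\tau\}\le e^\tau w(\tau)$. The bound for $\nu$ is symmetric. ∎

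*Proof of Proposition 1.* Apply Lemma 1(2), with tolerance $\delta/2$, to the clean laws of $(h(X),h(Y))$ and of $(\beta(X),\alpha(Y))$. This gives $(\varphi,w_1)$ and $(\psi,w_2)$. The clipped scorer satisfies

$$\min\{\varphi\circ h,\psi\circ\beta\}\le f\le\max\{\varphi\circ h,\psi\circ\alpha\}.$$

By a union bound, $w_1+w_2$ dominates the clean laws of $(f(X),f(Y))$. Lemma 1(1) and the triangle inequality give the bound on $R_0(f)$.

Also $\psi\circ\alpha\le f\le\psi\circ\beta$. Since $\psi$ is strictly increasing, $f(X)\le f(Y)$ implies $\alpha(X)\le\beta(Y)$. Hence $R_{\mathcal Q}(f)\le\mathsf O$. ∎

### A.2 Proof of Theorem 1

If $r<3\rho$, take $f=g$. Otherwise put $K=r/(3\rho)$ and define

$$\bar u(x)=\sup_{Q\in\mathcal Q}Q_+(g\le g(x)),\qquad \alpha=\bar u+\frac{\delta}{1+e^{-g}},\qquad \beta=\max\{\alpha,\ Ku,\ r/3\},$$

where $\delta>0$ is small.

The function $\alpha$ is a strictly increasing function of $g$. For every $Q\in\mathcal Q$, the $p$-value bound gives $Q_+(\alpha\le s)\le s$. Considering the three terms of $\beta$ separately,

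$$\mathsf O\le\rho+K\sup_{Q\in\mathcal Q}\mathbb E_{Q_-}u+r/3\le r.$$

By (1), $\mathsf I\le K^{-1}\mathbb E_{P_-}[\alpha\,\mathbb I\{\alpha\ge r/3\}]$. Attacks on the positive class alone show that $\bar u(x)v(x)\le\rho$ for every $x$. Hence $P_-(\bar u\ge y)\le\rho/y$, again by (1). As $\delta\downarrow0$, the expectation tends to

$$\mathbb E_{P_-}[\bar u\,\mathbb I\{\bar u\ge r/3\}]\le\rho+\int_{r/3}^1\frac{\rho}{y}\,dy<\rho\ln(9/r).$$

Thus $\mathsf I\le3\rho^2\ln(9/r)/r$ for small $\delta$. Proposition 1 completes the proof, since $\sqrt3<2$. ∎

### A.3 Proof of Theorem 2

We first replace the ranks of $g$ by versions that remain approximate $p$-values under attack.

**Lemma 2 (Stable Ranks).** *Let $\mathcal Q$ be a Wasserstein set, let $0<\rho\le1$, and suppose that $R_{\mathcal Q}(g)\le\rho$. Let $0<\eta\le1/8$ and $\gamma=(1-2\eta)^{-6}$. There are continuous $S,T:\mathbb R^d\to[0,1]$ and numbers $s_*,t_*\in[\rho,1]$ with $s_*t_*=\rho$ such that the following hold for every $Q\in\mathcal Q$.*

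- **(a)** *$P_+(S\le s)\le s$ and $P_-(T\le t)\le t$ for all $s,t\ge0$.*
- **(b)** *$Q_+(S\le s)\le\gamma s$ for $s\ge\eta^{-3}s_*$, and $Q_-(T\le t)\le\gamma t$ for $t\ge\eta^{-3}t_*$.*
- **(c)** *There is a down-set $D\subseteq(0,1)^2$ of area at most $\gamma\rho$ with the following property for $s,t\in(0,1)$. Its horizontal section at height $t$ has length at least $\max\{P_+(T>t),Q_+(T>t)\}$. Its vertical section at $s$ has length at least $\max\{P_-(S>s),Q_-(S>s)\}$.*

*Proof.* Put $L_\pm=\eta^{-1}\sqrt{\rho/\epsilon_\pm}$ and define

$$\sqrt{T(x)}=\sup_y\big\{\sqrt{v(y)}-L_+\|x-y\|\big\},\qquad \sqrt{S(x)}=\sup_y\big\{\sqrt{u(y)}-L_-\|x-y\|\big\}.$$

Then $v\le T\le1$ and $u\le S\le1$, so (1) gives (a).

**Proof of (b).** Let $t_0=\sqrt{\rho\epsilon_-/\epsilon_+}$, and let $(Y,Y')$ be an optimal coupling of $P_-$ and $Q_-$. The function $\sqrt T$ is $L_+$-Lipschitz. Thus $T(Y')\le t$ implies that $T(Y)\le(1+\eta)^2t$ or $L_+\|Y-Y'\|>\eta\sqrt t$. By (a) and Markov's inequality,

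$$Q_-(T\le t)\le(1+\eta)^2t+\frac{t_0^2}{\eta^4t}\le\gamma t\qquad\text{for }t\ge\eta^{-3}t_0.$$

The bound $Q_-(T\le t)\le\gamma t$ is also trivial for $t\ge1$. We may therefore take $t_*$ to be the point of $[\rho,1]$ nearest to $t_0$. The same argument applies to $S$ with $s_0=\rho/t_0$, and the point of $[\rho,1]$ nearest to $s_0$ is $s_*=\rho/t_*$.

**Proof of (c).** A supremum of continuous functions on $\mathbb R^d$ equals the supremum of a countable subfamily. Hence there is a Borel map $\Pi$ with

$$\sqrt{v(\Pi x)}-L_+\|x-\Pi x\|\ge\sqrt{(1-\eta)T(x)},$$

where we take $\Pi x=x$ if $T(x)=0$.

Let $(X,X')$ be an optimal coupling of $P_+$ and $Q_+$. Let $X''$ be a point of smallest $g$-score among $X$, $\Pi X$ and $\Pi X'$. Since $v$ is nonincreasing in the score,

$$g(X'')\le g(X),\qquad v(X'')\ge(1-\eta)\max\{T(X),T(X')\}, \tag{5}$$

and in each of the three cases,

$$\|X-X''\|\le\|X-X'\|+\sqrt{v(X'')}/L_+. \tag{6}$$

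Define $Y''$ symmetrically, using $u$, $S$ and the largest $g$-score.

Let $Q''$ be the pair of laws of $X''$ and $Y''$. Put $\ell=\max\{1,|Q''|\}$, which is finite by (6). By (2), $\mathbb E\,v(X'')\le\ell^2\rho$. So the last term of (6) has $L^2$ norm at most $\eta\ell\sqrt{\epsilon_+}$, and likewise for the negative class. The triangle inequality gives $\ell\le1+2\eta\ell$. Using (2) again,

$$R(g;Q'')\le(1-2\eta)^{-4}\rho.$$

Let $D''$ be the error region of the laws of $g(X'')$ and $g(Y'')$. If $v(x)>t$, then $Q''_-(g\ge g(x))\ge v(x)>t$, because $g(Y'')\ge g(Y)$. The horizontal section of $D''$ at height $t$ therefore has length at least

$$\sup_{x:\,v(x)>t}Q''_+(g\le g(x))=Q''_+(v>t).$$

The vertical sections satisfy the symmetric bound. By (5), the set $D=\big((1-\eta)^{-1}D''\big)\cap(0,1)^2$ has the required sections. Its area is at most $\gamma\rho$. ∎

By integrating the sections in (c), we obtain

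$$\mathbb E_{Q_+}T\le\gamma\rho,\qquad \mathbb E_{Q_-}S\le\gamma\rho\qquad(Q\in\mathcal Q). \tag{7}$$

Since $D$ is a down-set, every $(s,t)\in D$ satisfies $st\le\gamma\rho$.

*Proof of Theorem 2.* We first prove part 2. Choose $\eta\in(0,1/8]$ small, depending only on $\zeta$. In particular, require that $\gamma\le2$ and that

$$r':=r(1-9\gamma^2\eta)/\gamma\ge r/2.$$

Take $S,T,s_*,t_*$ from Lemma 2. Put $K_1=r/(8\rho)$ and $\kappa=\ln K_1$. Since $\rho\le1$, the hypothesis gives $K_1\ge M/8$, and we take $M>8$.

For finite $k$, put $\sigma_j=\sin\frac{j\pi}{k+1}$ for $0\le j\le k+1$. For $k=\infty$, put $\sigma_j=1$ for all $j\in\mathbb Z$. In both cases,

$$\sigma_{j-1}+\sigma_{j+1}=2c_k\sigma_j. \tag{8}$$

**Step 1): Choosing two cutoffs.** For large $M$, we find $s_1,t_1>0$ with $s_1t_1=\eta r$ and the following properties.

- **(C1)** $t_1\ge\eta^{-3}t_*$ and $s_1\ge\eta^{-3}s_*$.
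- **(C2)** $t_1P_+(T>t_1)+s_1P_-(S>s_1)\le\eta^2\rho$.
- **(C3)** If $k$ is finite, some $m\in\{1,\dots,k\}$ satisfies $K_1^{k-m}t_1\ge k+1$ and $K_1^{m-1}s_1\ge k+1$.

Let $\ln t_1$ range over the window $(\ln t_*,\ln t_*+\kappa)$, with $s_1=\eta r/t_1$. Condition (C1) excludes length at most $7\ln(1/\eta)$. By (7), the integral of the left side of (C2) with respect to $\ln t_1$ is at most $2\gamma\rho$. So (C2) excludes length at most $2\gamma/\eta^2$.

For (C3), let $i$ be the smallest integer with $K_1^it_1\ge k+1$, and put $m=k-i$. Since $t_1<K_1$, we have $i\ge0$. The second inequality of (C3) is equivalent to

$$\ln\frac{K_1^it_1}{k+1}\le\Lambda:=\ln\frac{\eta rK_1^{k-1}}{(k+1)^2}.$$

When it holds, $m\ge1$, because $s_1<\eta r/\rho\le K_1$.

The left side of this inequality is the residue of $\ln t_1-\ln(k+1)$ modulo $\kappa$. Thus (C3) holds on a subset of the window of length at least $\min\{\Lambda,\kappa\}$. The hypothesis gives $rK_1^{k-1}\ge8^{1-k}M^k$. For large $M$, this length therefore exceeds the total length excluded by (C1) and (C2).

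For $k=\infty$, only $\kappa$ needs to be large, and we put $m=0$.

**Step 2): Defining the band.** Put $z=\gamma\rho/s_1$ and $z'=\gamma\rho/t_1$. By (C1), $s_1t_1\ge\eta^{-6}\rho$, so $z\le t_1/2$ and $z'\le s_1/2$.

Fix a parameter $K\ge K_1$. Let $J_0=(z,t_1]$, and follow it by consecutive intervals $J_1,J_2,\dots$ of lengths

$$|J_i|=K^i\,\frac{\sigma_{m+i}}{\sigma_m}\,|J_0|.$$

For finite $k$, stop at $i=k-m$. Since $\sigma_k\ge2/(k+1)$, condition (C3) gives $|J_{k-m}|\ge1$. So in all cases, $[0,z]$ and these intervals cover $[0,1]$.

Define two continuous nondecreasing functions.

- The function $a$ vanishes on $[0,z]$ and has slope $K\sigma_{m+i+1}/\sigma_{m+i}$ on $J_i$.
- The function $a^*$ vanishes on $[0,t_1]$ and has slope $\sigma_{m+i-1}/(K\sigma_{m+i})$ on $J_i$, for $i\ge1$.

The map $t_1+a$ sends each interval onto the next one. On the last interval, if there is one, it equals that interval's right endpoint. The map $z+a^*$ sends $J_i$ back onto $J_{i-1}$. Consequently, for $t,t'\in[0,1]$,

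$$a(t)\ge(t-t_1)_+,\qquad\quad a(t')<(t-t_1)_+\ \Longrightarrow\ t>t_1\ \text{ and }\ t'\le z+a^*(t). \tag{9}$$

Define $b$ and $b^*$ in the same way from the interval $(z',s_1]$, using the sequence $\sigma_m,\sigma_{m-1},\dots$ in place of $\sigma_m,\sigma_{m+1},\dots$. For finite $k$, this construction stops at $i=m-1$. Set

$$\alpha=(S-s_1)_+-a(T),\qquad \beta=b(S)-(T-t_1)_++\min\{s_1,t_1\}.$$

By (9) and its analogue for $b$, we have $\alpha\le\beta$. Finally, put

$$A(K)=\sup_{Q\in\mathcal Q}\big[\mathbb E_{Q_+}a(T)+\mathbb E_{Q_-}b(S)\big],\qquad B(K)=\mathbb E_{P_+}a^*(T)+\mathbb E_{P_-}b^*(S).$$

**Step 3): Bounding the outer risk.** Fix $Q\in\mathcal Q$, and abbreviate $S(X)$ by $S_X$, and so on. The event $\alpha(X)\le\beta(Y)$ reads

$$(S_X-s_1)_++(T_Y-t_1)_+\le a(T_X)+b(S_Y)+\min\{s_1,t_1\}.$$

By (7), $Q_+(T>z)\le s_1$ and $Q_-(S>z')\le t_1$. We split the event into four cases, using Lemma 2(b) and (C1).

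- If $T_X\le z$ and $S_Y\le z'$, then $S_X\le2s_1$ and $T_Y\le2t_1$. This has probability at most $4\gamma^2s_1t_1$.
- The case $T_X>z$ and $S_Y>z'$ has probability at most $s_1t_1$.
- If $T_X>z$ and $S_Y\le z'$, then $T_Y\le2t_1+a(T_X)$. Conditioning on $X$ bounds the probability by $2\gamma s_1t_1+\gamma\,\mathbb E_{Q_+}a(T)$.
- Symmetrically, the remaining case has probability at most $2\gamma s_1t_1+\gamma\,\mathbb E_{Q_-}b(S)$.

Therefore

$$\mathsf O\le\gamma A(K)+9\gamma^2\eta r. \tag{10}$$

**Step 4): Bounding the inner risk.** The event $\beta(X)\le\alpha(Y)$ implies

$$a(T_Y)+b(S_X)<(T_X-t_1)_++(S_Y-s_1)_+.$$

Hence $a(T_Y)<(T_X-t_1)_+$ or $b(S_X)<(S_Y-s_1)_+$. By (9) and Lemma 2(a), the first event has clean probability at most $zP_+(T>t_1)+\mathbb E_{P_+}a^*(T)$. The second is symmetric. With (C2), we obtain

$$\mathsf I\le B(K)+\frac{\gamma\rho}{s_1t_1}\,\eta^2\rho=B(K)+\gamma\eta\,\frac{\rho^2}{r}. \tag{11}$$

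**Step 5): Comparing the two main terms.** Let $H=a/K+Ka^*$ and $\tilde H=b/K+Kb^*$. By (8), almost everywhere on $(0,1)$,

$$H'(t)=\begin{cases}0,&t<z,\\ \sigma_{m+1}/\sigma_m,&z<t<t_1,\\ 2c_k,&t>t_1,\end{cases}\qquad \tilde H'(s)=\begin{cases}0,&s<z',\\ \sigma_{m-1}/\sigma_m,&z'<s<s_1,\\ 2c_k,&s>s_1.\end{cases}$$

Fix $Q\in\mathcal Q$ and take $D$ from Lemma 2(c). On $D$ we have $st\le\gamma\rho$. So $t>t_1$ forces $s<z'$, and $s>s_1$ forces $t<z$. Together with (8), this gives $H'(t)+\tilde H'(s)\le2c_k$ almost everywhere on $D$.

Writing expectations as integrals of tail probabilities, the bound on the horizontal sections gives

$$K^{-1}\mathbb E_{Q_+}a(T)+K\,\mathbb E_{P_+}a^*(T)\le\int_DH'(t)\,ds\,dt.$$

Add the symmetric inequality and take the supremum over $Q$. This yields

$$A(K)/K+K\,B(K)\le2c_k\gamma\rho. \tag{12}$$

**Step 6): Choosing $K$.** The functions $a$ and $b$ depend continuously on $K$, uniformly on $[0,1]$. Hence $A$ is continuous. By (12), $A(K_1)\le r/2\le r'$.

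If $A(K)=r'$ for some $K\ge K_1$, then (12) and the AM–GM inequality give $B(K)\le(c_k\gamma\rho)^2/r'$. Otherwise $A(K)<r'$ for all $K\ge K_1$. In that case the same bound on $B(K)$ holds for large $K$, because $B(K)\le2\gamma\rho/K$.

For the chosen $K$, inequalities (10) and (11) give

$$\mathsf O\le r,\qquad \mathsf I\le\left(\frac{c_k^2\gamma^3}{1-9\gamma^2\eta}+\gamma\eta\right)\frac{\rho^2}{r}.$$

The bracket tends to $c_k^2$ as $\eta\to0$, so it is at most $(c_k+\zeta/2)^2$ for small $\eta$. Proposition 1, with $\delta=\zeta\rho/(2\sqrt r)$, proves part 2.

For part 1, let $M_0=M(\infty,1)$. If $r\ge M_0\rho$, part 2 gives $C=2$. Otherwise take $f=g$, for which $\sqrt{R_0(g)}\le\sqrt\rho\le\sqrt{M_0}\,\rho/\sqrt r$. ∎

### A.4 Proof of Theorem 3

**Step 1): The data.** Normalize the sequence $\sin\frac{j\pi}{k+1}$, $1\le j\le k$, to obtain $\sigma_j>0$ with $\sum_j\sigma_j^2=1$. By (8), $\sum_{j<k}\sigma_j\sigma_{j+1}=c_k$. Put

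$$\omega^2=2(1-\zeta)\rho,\qquad \rho'=(1-\zeta)c_k\rho,\qquad K=r/\rho'.$$

Then $r/\rho\le K\le4r/\rho$.

Create $k$ consecutive groups of $N$ sites each. Group $j$ has total positive and negative masses

$$\omega\sigma_jK^{\,j-(k+1)/2}\qquad\text{and}\qquad\omega\sigma_jK^{\,(k+1)/2-j},$$

divided equally among its sites.

Each class has used mass at most $k\omega K^{(k-1)/2}$. This is at most $1$ for large $M$, since $\rho(r/\rho)^{k-1}\le M^{1-k}$. Put the remaining negative mass at a new first site, and the remaining positive mass at a new last site. The two classes have disjoint finite supports, so the data are separable.

**Step 2): A robust scorer.** By the Cauchy–Schwarz inequality, the sum in (4) is

$$\omega^2\Big(\frac{N+1}{2N}+\sum_{j<l}\sigma_j\sigma_lK^{j-l}\Big)\le(1-\zeta)\rho\Big(1+\frac1N+\frac2{K-1}\Big).$$

This is less than $\rho$ when $N$ and $M$ are large.

**Step 3): An arbitrary scorer.** Take a site $i$ in group $j$ and a site $i'$ in group $j+1$.

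- If $f(x_i^+)\le f(x_{i'}^-)$, these sites contribute $p_iq_{i'}=\omega^2\sigma_j\sigma_{j+1}/(KN^2)$ to the clean risk.
- Otherwise they contribute $p_{i'}q_i=K\omega^2\sigma_j\sigma_{j+1}/N^2$ to the risk under the swap attack.

Summing over all such pairs of sites gives

$$K\,R_0(f)+R_{\mathcal Q}(f)/K\ge c_k\omega^2=2\rho'.$$

If $R_{\mathcal Q}(f)\le r=K\rho'$, then $R_0(f)\ge\rho'/K=\rho'^2/r$. ∎

### A.5 Proof of Proposition 2

Put $s=2\sqrt r$ and $\xi=\rho/(8\sqrt r)\le\sqrt\rho/8$. Use three sites with masses

$$(\xi,s),\qquad(\sqrt e,\sqrt e),\qquad(s,\xi),$$

and set $d_2=0$. Each class has used mass at most $\frac{21}{8}\sqrt r<1$. Place the remaining masses at the two ends, as in A.4.

The only unavoidable clean error is the tie at site 2, so $\min_hR_0(h)=e$. The sum in (4) is

$$2s\xi+(\xi+\sqrt e)^2\le\rho/2+25\rho/64<\rho.$$

Suppose that $R_{\mathcal Q}(f)\le r$. Then $f(x_1^+)<f(x_3^-)$, since otherwise the swap attack gives risk at least $s^2=4r$. This pair contributes $\xi^2$ to the clean risk.

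The score at site 2 is at least $f(x_1^+)$ or at most $f(x_3^-)$. Either case contributes a further $\xi\sqrt e$. Thus

$$R_0(f)\ge e+\xi\sqrt e+\xi^2\ge(\sqrt e+\xi/2)^2.\qquad∎$$

### A.6 Proof of Theorem 4

**Step 1): The data and the attacks.** Put $\delta=\rho/6$ and $N=\lfloor\log_2(1/(4r))\rfloor$. Then $N\ge\frac14\log_2(1/r)$. Choose the integer $m\ge1$ with $4^m\le r/\delta<4^{m+1}$. The hypothesis gives $N\le\sqrt{r/\delta}$, so $N2^m\le r/\delta$. Let

$$J=\{1\le j\le N:\ (j-1)\bmod 5m<m\}.$$

Then $|J|\ge N/5$. The set $J$ consists of blocks of at most $m$ consecutive integers. Indices in different blocks differ by at least $4m+1$.

Take distinct points $o_+$, $o_-$, and $x_j,y_j$ for $j\in J$. Set

$$P_-(x_j)=\delta2^j,\qquad P_+(y_j)=\delta2^{-j}/(2r).$$

Each class has used mass at most $\delta/(2r)\le1/2$. Put the remaining positive mass at $o_+$ and the remaining negative mass at $o_-$.

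Positive attack $j$ moves mass $2^{-j}$ from $o_+$ to $x_j$. Negative attack $j$ moves mass $2r2^j$ from $o_-$ to $y_j$. Both masses are at most $1/2$. For each class, take the convex hull of its clean distribution and its attacks. Let $\mathcal Q$ be the product of these two polytopes.

**Step 2): A robust scorer.** Rank $o_+$ highest and $o_-$ lowest. Between them, going downward, list the blocks in increasing order. Within a block, list the points $x_j$ by increasing $j$, and then the points $y_j$ by increasing $j$.

By bilinearity it suffices to consider at most one attack per class. There are four kinds of errors.

- Moved positives at $x_j$ against clean negatives contribute at most $2^{-j}\sum_{l\le j}\delta2^l\le2\delta$.
- Moved negatives at $y_j$ against clean positives contribute at most $2r2^j\sum_{l\ge j}\delta2^{-l}/(2r)\le2\delta$.
- Moved positives at $x_l$ lie below moved negatives at $y_j$ only if $l$ is in a later block than $j$. They then contribute $2r2^{j-l}\le r2^{-4m}\le\delta$.
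- The clean negatives of a block starting at $j_0$ have mass at most $\delta2^{j_0+m}$. The clean positives below them have mass at most $\delta2^{-j_0}/r$. All blocks together contribute at most $N\delta^22^m/r\le\delta$.

The robust risk is therefore at most $6\delta=\rho$.

**Step 3): An arbitrary scorer.** If $f(x_j)\le f(y_j)$ for some $j$, the two attacks with index $j$ give risk at least $2r$. So $R_{\mathcal Q}(f)\le r$ forces $f(y_j)<f(x_j)$ for all $j\in J$. Hence

$$R_0(f)\ge|J|\,\frac{\delta^2}{2r}\ge\frac{\rho^2\log_2(1/r)}{1440\,r},$$

and $1440<38^2$. ∎

### A.7 Proof of Proposition 3

Put $s=2\sqrt\rho$, $\xi=\sqrt\rho/5$, $\mu=\rho/20$ and $w=1-s-\xi-\mu$. Then $w^2\ge1/2$. Use four sites with masses

$$(\mu,w),\qquad(\xi,s),\qquad(s,\xi),\qquad(w,\mu).$$

Set $d_1=d_4=d_0=\sqrt{\epsilon/2}$ and $d_2=d_3=\sqrt{\epsilon_1}$, where $\epsilon_1=\mu^2\epsilon/72$. The sum in (4) is at most $2\mu+2s\xi+\xi^2<\rho$. Let $f$ be within $\mu^2/4=\rho^2/1600$ of optimal at radius $\epsilon'$.

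**Case 1): $\epsilon'\ge\epsilon_1$.** Swapping within sites 2 and 3 is feasible, and $R_{\epsilon'}(f)\le\rho+\mu^2/4<s^2$. Hence $f(x_2^+)<f(x_3^-)$. This gives $R_0(f)\ge\xi^2=\rho/25$.

**Case 2): $\epsilon'<\epsilon_1$.** We show that $f(x_1^+)>f(x_4^-)$. The swap attack then gives $R_\epsilon(f)\ge w^2\ge1/2$.

Suppose otherwise. After composing with a sigmoid, assume that $0<f<1$. Define $f'$ to equal $2$ within distance $d_0/3$ of $x_1^+$ and $x_4^+$, to equal $-1$ within that distance of $x_1^-$ and $x_4^-$, and to equal $f$ elsewhere.

Consider any attack at radius $\epsilon'$. In each class, mass at most $18\epsilon'/\epsilon$ moves farther than $d_0/3$. Among the remaining examples, $f'$ can misrank a pair only if both members come from sites 2 and 3. In that case $f$ misranks it too.

Now keep this attack on sites 2 and 3, and leave sites 1 and 4 unattacked. The scorer $f$ makes all those errors, and it also misranks $(x_1^+,x_4^-)$. Therefore

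$$R_{\epsilon'}(f')\le R_{\epsilon'}(f)-\mu^2+36\epsilon'/\epsilon\le R_{\epsilon'}(f)-\mu^2/2.$$

This contradicts the near-optimality of $f$. ∎
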